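# Constrained online linear control with convex costs: bounded regret for periodic and logarithmic regret for quasi-periodic optima

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a linear system with hard state and input constraints, and convex costs that are disclosed only after each input is applied. Nonhoff and Müller bounded the regret against the hindsight-optimal trajectory by the path length of the cost minimizers, for smooth, strongly convex costs minimized at steady states. We remove these restrictions on the costs and strengthen the bound. For all convex Lipschitz costs, one controller satisfies the constraints and has regret linear in the variation of the *coefficients* of the optimal trajectory, in the best of countably many time-varying dictionaries. In particular, its regret is $O(1)$ if the optimal trajectory is periodic with unknown period, and $O(\log T)$ if it is a finite sum of sinusoids with unknown frequencies. The path length is typically of order $T$ in both cases. For smooth, strongly convex costs, one gradient per step suffices. Lower bounds show that the linear dependence and the logarithm are necessary.

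## I. INTRODUCTION

In online convex optimization (OCO) [2], a learner acts before it sees the cost of its action. When the actions drive a dynamical system, they also determine which future actions are safe and what those will cost. The natural benchmark is the best constraint-satisfying trajectory in hindsight, and the excess cost over this benchmark is the dynamic regret. This regret can be linear in the horizon $T$, so one asks which properties of a cost sequence make it small.

Regret bounds against this benchmark were obtained for unconstrained linear systems in [3], [4]. Nonhoff and Müller [1] added polytopic constraints and proved a bound linear in the path length of the cost minimizers. Their costs are separable, smooth, strongly convex, and minimized at steady states away from the boundary of the state constraints. They left general, or *economic*, costs as an open problem. The later works [5], [6] admit more general costs as well as disturbances, but compare with the optimal steady states, whose cost can exceed the optimum by order $T$. Constrained control is compared with classes of feedback policies in [7], [8]. Against arbitrary comparators of path length $P$, the rates for OCO and its variants with memory are, up to logarithms, $\sqrt{T(1+P)}$ for convex costs [9], [10] and $1+T^{1/3}P^{2/3}$ for strongly convex costs [11]. These rates are linear in $T$ for a comparator that keeps oscillating, as an optimal trajectory may under periodic prices. Oscillating targets are learned in [12], for unconstrained quadratic tracking with a target that is observed at every step.

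This paper treats arbitrary convex Lipschitz costs with the benchmark of [1]. A single controller attains the bound of [1] and the bound $O(1+P^*)$, where $P^*$ is the path length of the optimal trajectory. It also has bounded or logarithmic regret for periodic and quasi-periodic optima, where $P^*$ is of order $T$. The difficulty is that the optimal trajectory is not observed, even with a delay, because its past depends on future costs.

Several tools come from earlier work. We use rotated costs from economic model predictive control [13], and Sellke's functional Steiner point for convex body chasing [14] (see also [15], and [16] for a use in control under model uncertainty). Our feasibility step develops the convex combination in [1]. Experts are combined by exponential weights with movement costs [18] and individual learning rates [19]. The main new step is to make these methods work when the costs become nonnegative only after a rotation that the controller cannot know.

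Section II gives the setting and Section III the algorithm. Section IV states the results, Section V works out examples, and Section VI concludes. The proofs are in the Appendix.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, $\Pi_{\mathcal Z}$ is the projection onto $\mathcal Z$, and $\mathbb B_\rho$ is the closed ball of radius $\rho$ about the origin. We write $\operatorname{avg}$ for the uniform average over a ball or sphere. For a sequence $w=(w_0,\dots,w_T)$, let
$$P(w)=\sum_{t=1}^T\|w_t-w_{t-1}\|,\qquad \operatorname{len}(w)=\|w_0\|+P(w).$$

## II. SETTING

The system is
$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathcal X\subset\mathbb R^n,\quad u_t\in\mathcal U\subset\mathbb R^m,$$
with known matrices and $x_0\in\mathcal X$. For $z=(x,u)$, write $Ez=x$ and $Fz=Ax+Bu$. Let $\mathcal Z=\mathcal X\times\mathcal U$ have diameter $D$.

**Assumption 1.** The sets $\mathcal X,\mathcal U$ are compact and convex, $0\in\mathcal U$, and $\mathbb B_r\subset\mathcal X$ for some $r>0$.

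**Assumption 2.** There is a known $\mu\ge1$ such that, for all $x,x'\in\mathcal X$, some $\sigma_0,\dots,\sigma_{\mu-1}\in\mathcal Z$ satisfy $E\sigma_0=x$, $E\sigma_j=F\sigma_{j-1}$ for $1\le j<\mu$, and $F\sigma_{\mu-1}=x'$.

This is the constrained controllability assumption of [1]. We fix one such sequence for each pair and call it the *transfer* from $x$ to $x'$.

At each time $t=0,\dots,T$, the controller chooses $u_t$. It then receives $L_t:\mathcal Z\to\mathbb R$ and pays $L_t(z_t)$, where $z_t=(x_t,u_t)$.

**Assumption 3.** Each $L_t$ is convex and $G$-Lipschitz, for a known $G>0$.

The setting of [1], which also uses uniform Lipschitz constants, satisfies Assumptions 1–3. For $v\in\mathcal Z^{T+1}$, define
$$J(v)=\sum_{t=0}^TL_t(v_t),\qquad \Delta(v)=\sum_{t=1}^T\|Ev_t-Fv_{t-1}\|.$$
We call $Ev_t-Fv_{t-1}$ the *defect* at $t$. A sequence is *admissible* if $\Delta(v)=0$ and $Ev_0=x_0$. Let $z^*$ be any admissible sequence of least cost $J^*$. The dynamic regret is
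$$\mathcal R=J(z)-J^*.$$

A *dictionary* of width $d$ is a sequence $\Psi$ of matrices $\Psi_t\in\mathbb R^{(n+m)\times d}$ with $\|\Psi_t\|\le1$, such that $\Psi_0,\dots,\Psi_{t+2\mu}$ are available at time $t$. Its columns may be fixed waveforms or forecasts produced online. The variation of $v$ relative to $\Psi$ is
$$V_\Psi(v)=\inf_{w_0,\dots,w_T\in\mathbb R^d}\Big\{\operatorname{len}(w)+\sum_{t=0}^T\|v_t-\Psi_tw_t\|\Big\}.$$
For $\Psi_t=I$, this is at most $D+P(v)$. The dictionary need not respect the dynamics or the constraints.

The controller is given a finite or countable indexed family $\mathcal D$ of dictionaries, with weights $q(\Psi)>0$ summing to one. The *standard family* consists of the following.

- For each period $h\ge1$, the dictionary of width $h(n+m)$ in which $\Psi_t$ selects block $t\bmod h$ of the coefficient vector. Its weight is $2^{-h-1}$.
- For each $k,j\ge1$ and each $\omega\in\big(2\pi2^{-j}\{0,\dots,2^j-1\}\big)^k$, the dictionary
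$$\Psi_t^\omega=\frac{1}{\sqrt{k+1}}\big[I,\ \cos(\omega_1t)I,\ \sin(\omega_1t)I,\ \dots,\ \cos(\omega_kt)I,\ \sin(\omega_kt)I\big].$$
Its weight is $2^{-1-k-j-kj}$.

## III. ALGORITHM

The algorithm has three parts. Experts learn dictionary coefficients, their proposals are averaged, and the average is repaired to satisfy the dynamics. Set
$$\Lambda=\frac{\mu GD}{r},\quad \chi=1+\|F\|,\quad N=2\mu+1,\quad b=(G+\Lambda\chi)D,\quad \Gamma=(N+2)b.$$

*Experts.* There is one expert $i=(\Psi,j)$ for each $\Psi\in\mathcal D$ and integer $j\ge1$. With $d$ the width of $\Psi$, its parameters are
$$\varepsilon_i=2^{-j},\qquad \rho=5\Lambda d^2/\varepsilon_i,\qquad K=\rho+4\Lambda.$$
It extends the cost to $\mathbb R^{n+m}$ and forms a loss on $\mathbb R^d$:
$$\bar L_t(y)=\min_{z\in\mathcal Z}\{L_t(z)+G\|y-z\|\}+(G+\Lambda\chi)\operatorname{dist}(y,\mathcal Z),$$
$$f_t(w)=\bar L_t(\Psi_tw)+\Lambda\|E\Psi_{t+1}w-F\Psi_tw\|.$$
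For $\|\xi\|<K$, let $Y_t(\xi)$ be the last point $y_t$ of a minimizer in
$$\psi_t(\xi)=\min_{y_0,\dots,y_t}\Big\{\sum_{\tau=0}^t\big(f_\tau(y_\tau)+K\|y_\tau-y_{\tau-1}\|\big)-\xi^\top y_t\Big\},\qquad y_{-1}=0. \tag{1}$$
The minimum is attained, because the $f_\tau$ are continuous and bounded below and $\|\xi\|<K$. The function $\psi_t$ is concave with supergradient $-Y_t(\xi)$. Hence $Y_t=-\nabla\psi_t$ almost everywhere, and $Y_t$ is bounded on every ball of radius less than $K$. Define
$$\mathcal C_t=\Big\{\int_{\mathbb B_{\rho+\Lambda}}Y_t(\xi)\vartheta(\xi)\,d\xi\ :\ 0\le\vartheta\le\frac1{\operatorname{vol}\mathbb B_\rho},\ \int_{\mathbb B_{\rho+\Lambda}}\vartheta=1\Big\}. \tag{2}$$
This is a zonoid trimmed region in the sense of [17]. It is nonempty, convex and compact, since the densities form a nonempty, convex, weak-$*$ compact set.

The expert selects $s_t^i\in\mathcal C_t$ by Sellke's chasing rule [14]:
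$$s_t^i=\operatorname*{avg}_{\xi\in\mathbb B_1}Y'_t(\xi). \tag{3}$$
Here $Y'_t$ is defined as in (1), with $K$ replaced by $1$ and $f_\tau$ by the function equal to $0$ on $\mathcal C_\tau$ and $+\infty$ elsewhere. With $s^i_t=0$ for $t<0$, the expert's proposal is
$$v_t^i=\Pi_{\mathcal Z}(\Psi_ts^i_{t-N}).$$

*Averaging.* Define the penalized cost and its minimum by
$$\Phi_t(v)=\sum_{\tau=0}^tL_\tau(v_\tau)+\Lambda\sum_{\tau=1}^t\|Ev_\tau-Fv_{\tau-1}\|,\qquad \Phi_t^*=\min_{v\in\mathcal Z^{t+1}}\Phi_t(v).$$
An expert is charged only when its excess cost sets a new record. With $X^i_{-1}=0$, let
$$X_t^i=\Phi_t(v^i)-\Phi_t^*,\qquad M_t^i=\max_{-1\le\tau\le t}X_\tau^i,\qquad g_t^i=M_t^i-M_{t-1}^i.$$
For $t<0$, expert $i=(\Psi,j)$ has weight $\pi^i_t=3\cdot4^{-j}q(\Psi)$. For $t\ge0$,
$$\pi_t^i=\pi_{t-1}^i\exp\big(\gamma_i[\nu_t-(1+\varepsilon_i)g_t^i]\big),\qquad \gamma_i=\frac{\varepsilon_i}{8\Gamma}, \tag{4}$$
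where the scalar $\nu_t$ makes the weights sum to one. The reference is
$$\bar v_t=\sum_i\pi^i_{t-N}v_t^i\in\mathcal Z.$$
It vanishes for $t\le2\mu$, and $\bar v_{t+2\mu}$ is known before $u_t$ is chosen.

*Repair.* Let $\zeta$ be a sequence in $\mathcal Z$ with defect $e$ at index $j$. If $e=0$, the repair at $j$ does nothing. Otherwise let
$$\bar e=\frac{re}{\|e\|},\qquad \beta=\frac{\|e\|}{\|e\|+2r}.$$
Let $\sigma_{j-\mu},\dots,\sigma_{j-1}$ be the transfer from $E\zeta_{j-\mu}$ to $\bar e$, and let $\sigma_j,\dots,\sigma_{j+\mu-1}$ be the transfer from $-\bar e$ to $E\zeta_{j+\mu}$. The repair is
$$\zeta_\tau\leftarrow(1-\beta)\zeta_\tau+\beta\sigma_\tau,\qquad j-\mu\le\tau<j+\mu. \tag{5}$$

> **Algorithm 1**
>
> Let $\zeta_0,\dots,\zeta_{\mu-1}$ be the transfer from $x_0$ to $0$, and let $\zeta_\mu=\dots=\zeta_{2\mu-1}=0$. At each time $t\ge0$:
>
> 1. Append $\zeta_{t+2\mu}=\bar v_{t+2\mu}$.
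> 2. Repair $\zeta$ at index $t+\mu$.
> 3. Apply the input component of $\zeta_t$ and receive $L_t$.
> 4. Compute the $s^i_t$ by (1)–(3) and $\pi_t$ by (4).

The set (2) has the following purpose. Suitable costates turn the losses into nonnegative functions, but they depend on future costs. The rotation amounts to shifting $\xi$ by an unknown vector of norm at most $\Lambda$. The set $\mathcal C_t$ contains the Steiner point for every such shift, so some short path visits all the $\mathcal C_t$. The bound on the densities ensures that every path through these sets has small rotated cost. It therefore suffices to chase them.

## IV. REGRET ANALYSIS

Throughout, $C$ denotes constants that depend only on $A,B,\mathcal X,\mathcal U,r,\mu$ and $G$. Their values may change from line to line.

**Theorem 4.** *Under Assumptions 1–3, Algorithm 1 keeps $x_t\in\mathcal X$ and $u_t\in\mathcal U$ at all times. Simultaneously for every $T$, every $v\in\mathcal Z^{T+1}$, every $\Psi\in\mathcal D$ of width $d$, and every $\varepsilon\in(0,1]$,*
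$$J(z)-J(v)\le\varepsilon\mathcal R+\Lambda\Delta(v)+\frac C\varepsilon\Big(d^2V_\Psi(v)+\ln\frac{2}{\varepsilon q(\Psi)}\Big). \tag{6}$$
*In particular,*
$$\mathcal R\le C\inf_{\Psi\in\mathcal D}\Big(d^2V_\Psi(z^*)+\ln\frac2{q(\Psi)}\Big). \tag{7}$$

The algorithm does not need to know $T$, $\varepsilon$, the best dictionary, or the variation.

**Corollary 5.** *With the standard family, the following bounds hold simultaneously.*

*(a) For every $h\ge1$,*
$$\mathcal R\le Ch^2\Big(h+\sum_{t=h}^T\|z^*_t-z^*_{t-h}\|\Big).$$
*In particular, $\mathcal R\le C(1+P(z^*))$.*

*(b) Let $k\ge1$, let $\omega_1,\dots,\omega_k$ be arbitrary real numbers, and suppose that*
$$z_t^*=a_t^0+\sum_{j=1}^k\big(a_t^{2j-1}\cos\omega_jt+a_t^{2j}\sin\omega_jt\big).$$
*With the stacked amplitudes $a_t=(a_t^0,\dots,a_t^{2k})$,*
$$\mathcal R\le C\big(k^{5/2}\operatorname{len}(a)+k\ln(T+2)\big).$$

*(c) If $(\theta_t,\eta_t)$ minimizes $L_t$ over $\mathcal Z$ and $\theta_t=A\theta_t+B\eta_t$ for all $t$, then*
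$$\mathcal R\le C\big(1+P(\theta)+P(\eta)\big).$$

*(d) For every admissible $v$,*
$$J(z)-J(v)\le C\sqrt{(T+1)\big(P(v)+\ln(T+2)\big)}.$$

Part (c) is the conclusion of the main theorem of [1]. It holds here without separability, smoothness, strong convexity, polytopic constraints, a margin from the boundary, or a condition on $\|A\|$. Parts (a) and (b) make no assumption on the cost minimizers. They are consistent with the lower bounds of [9], [11], because the comparators there need not be optimal in hindsight.

The protocol of [1] discloses the whole cost function, but its algorithm uses only gradients. For the costs considered there, gradients are enough for our bounds too.

**Theorem 6.** *Let Assumptions 1 and 2 hold. Suppose each $L_t$ is $\alpha$-strongly convex and $l$-smooth, with $\|\nabla L_t\|\le G_0$ on $\mathcal Z$. Run Algorithm 1 with $G=G_0+\alpha D$ on*
$$\hat L_t(y)=\nabla L_t(z_t)^\top(y-z_t)+\tfrac\alpha2\|y-z_t\|^2.$$
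*Then Theorem 4 and Corollary 5 hold for the true costs, with $C$ depending also on $l/\alpha$.*

Such quadratic lower models are standard in OCO [20]. The next result shows that three features of our bounds are necessary.

**Proposition 7.** *Let $x_{t+1}=u_t$, $x_0=0$ and $\mathcal X=\mathcal U=[-1,1]$. Fix any controller that satisfies the constraints, with costs taken in expectation if it is randomized.*

*(a) For every integer $1\le j\le T$, there are costs satisfying the assumptions of [1] with $P(z^*)\le2j$ and $\mathcal R\ge j/16$.*

*(b) For every $T\ge1$, there are convex $1$-Lipschitz costs for which some $u^*_t=\cos\omega t$ is optimal and $\mathcal R\ge\frac12\log_4T$.*

*(c) Let $0<\varepsilon\le1/4$. If $J(z)-J(v)\le\varepsilon\mathcal R+c_0+c_1P(v)$ for all $T$, all costs $L_t=\pm u$ and all admissible $v$, with constants $c_0,c_1\ge0$, then $c_1\ge1/(80\varepsilon)$.*

## V. EXAMPLES

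We compare the guarantees on the system of Proposition 7, where the optimum can be computed exactly.

First, let $L_t=\frac12(x-a_t)^2+\frac12(u-a_t)^2$ with $|a_t|\le\frac12$. These costs satisfy all assumptions of [1], with any margin $\delta\le\frac12$. Completing squares gives
$$\mathcal R=\sum_{t=0}^{T-1}\Big(u_t-\frac{a_t+a_{t+1}}2\Big)^2+\frac12(u_T-a_T)^2. \tag{8}$$
Take $a_t=(-1)^t/2$ and $T\ge1$. The path length used in [1] is $2T$, whereas $P(z^*)=1/2$. Thus Algorithm 1 has bounded regret, even with gradient feedback.

With $\mu=1$, zero initialization and fixed step sizes $\gamma_x,\gamma_u\in(0,1]$, the algorithm of [1] reduces to
$$\tilde u_t=(1-\gamma_u)\tilde u_{t-1}+\gamma_ua_{t-1},\qquad u_t=(1-\gamma_x)\tilde u_t+\gamma_xa_{t-1}.$$
By induction, $\tilde u_t/a_{t-1}\in[0,\gamma_u]$, so $|u_t|\ge\gamma_x/2$ for $t\ge1$. By (8), its regret is at least $(T-1)\gamma_x^2/4$. The improvement from linear to bounded regret therefore occurs within the problem class of [1].

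Second, let $L_t=x^2+u^2+a_t(x-u)$ with $|a_t|\le1$. The optimal steady state is always the origin, while $u_t^*=(a_t-a_{t+1})/4$ for $t<T$. For $a_t=(-1)^t$, remaining at the optimal steady state gives regret at least $T/2$, and $P(z^*)$ is also of order $T$. Corollary 5(a) with $h=2$ gives $\mathcal R=O(1)$. For $a_t=\cos\omega t$ with unknown $\omega$, Corollary 5(b) gives $\mathcal R=O(\log T)$.

## VI. CONCLUSION

Under constrained controllability, low regret is attainable for arbitrary convex Lipschitz costs whenever the optimal trajectory has slowly varying coefficients in an available dictionary. This answers the question on economic costs raised in [1], and it covers persistently oscillating optima.

The result concerns attainable regret, and we make no claim of computational efficiency. Algorithm 1 integrates solutions of convex programs over the whole past and uses countably many experts, so it is far more expensive than the algorithm of [1]. An efficient version, the optimal dependence on $d$, and extensions to disturbances or unknown $\mu$ remain open.

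## APPENDIX

Fix $T$, and write $\Phi=\Phi_T=J+\Lambda\Delta$ and $\Phi^*=\Phi_T^*$. We first prove four auxiliary results. The first reduces the control problem to minimizing $\Phi$.

**Lemma 8.** *Algorithm 1 satisfies the constraints, and*
$$J(z)\le\Phi(\bar v)+2\mu GD,\qquad \Phi^*\le J^*\le\Phi^*+\mu GD.$$

*Proof.* The repair (5) keeps every entry in $\mathcal Z$, by convexity. It changes the defect at $j$ to $(1-\beta)e-2\beta\bar e=0$. It multiplies the other defects at indices $j-\mu+1,\dots,j+\mu$ by $1-\beta$. It leaves $E\zeta_{j-\mu}$ and all remaining defects unchanged. The sum of the norms of the changes to the entries is at most
$$2\mu D\beta\le\frac{\mu D}r\|e\|=\frac\Lambda G\|e\|. \tag{9}$$

By induction, after the repair at time $t$ we have $E\zeta_t=x_t$, and all defects up to index $t+\mu$ vanish. Hence $z_t=\zeta_t\in\mathcal Z$ and $x_{t+1}=E\zeta_{t+1}\in\mathcal X$. Later repairs do not alter $\zeta_t$.

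The unrepaired plan differs from $\bar v$ only in its first $\mu$ entries, and it has the same defects. Repairs never enlarge a defect, so by (9) those at indices $j\le T$ change $J$ by at most $\Lambda\Delta(\bar v)$. Later repairs affect at most the last $\mu$ entries with indices in $[0,T]$. The first and last $\mu$ entries account for at most $2\mu GD$, which proves the first inequality.

Clearly $\Phi^*\le J^*$. Given $v\in\mathcal Z^{T+1}$, prepend the transfer from $0$ to $Ev_0$, append zeros, and repair at $1,\dots,T$ in order. On $[0,T]$, this yields a sequence $y$ with $\Delta(y)=0$ and $J(y)\le\Phi(v)$. Replace its first $\mu$ entries by the transfer from $x_0$ to $Ey_\mu$. If $T<\mu$, use a truncated transfer from $x_0$ to $0$ instead. The result is admissible and costs at most $\Phi(v)+\mu GD$. ∎

The next lemma shows that an expert benefits from any bounded rotation of its losses, without knowing it.

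**Lemma 9.** *Fix an expert $i$ and write $s=s^i$. Suppose there are $p_0,\dots,p_{T+1}\in\mathbb B_\Lambda\subset\mathbb R^d$ with $p_{T+1}=0$, and numbers $c_0,\dots,c_T$, such that*
$$\ell_t(y):=f_t(y)+(p_{t+1}-p_t)^\top y-c_t\ge0\qquad\text{for all }y\in\mathbb R^d,\ t\le T.$$
*Let $c=\sum_tc_t$. For any sequence $w$, put $Q=\sum_tf_t(w_t)-c+K\operatorname{len}(w)$. Then $Q\ge0$ and*
$$\sum_tf_t(s_t)-c\le(1+\varepsilon_i)Q,\qquad \operatorname{len}(s)\le\frac{\varepsilon_iQ}{5\Lambda}.$$

*Proof.* For any path with $y_{-1}=0$, summation by parts gives
$$\sum_{\tau=0}^t\big(\ell_\tau(y_\tau)+p_\tau^\top(y_\tau-y_{\tau-1})\big)=\sum_{\tau=0}^t\big(f_\tau(y_\tau)-c_\tau\big)+p_{t+1}^\top y_t. \tag{10}$$
For $\|\xi\|<\rho+3\Lambda$, let $\varphi_t(\xi)=\psi_t(\xi-p_{t+1})-\sum_{\tau\le t}c_\tau$, and let $\varphi_{-1}=0$. By (10),
$$\varphi_t(\xi)=\min_y\sum_{\tau=0}^t\Big(\ell_\tau(y_\tau)+K\|y_\tau-y_{\tau-1}\|+(p_\tau-\xi)^\top(y_\tau-y_{\tau-1})\Big).$$
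Some minimizing path ends at $\tilde Y_t(\xi):=Y_t(\xi-p_{t+1})$. Since $\|p_t-\xi\|\le K$, deleting the last point of that path shows that
$$\varphi_t(\xi)-\varphi_{t-1}(\xi)\ge\ell_t(\tilde Y_t(\xi))\ge0. \tag{11}$$
Inserting $w$ in (1) and using $p_{T+1}=0$ gives $0\le\varphi_T(\xi)\le Q-\xi^\top w_T$. Thus $Q\ge0$, and the average of $\varphi_T$ over any centered ball or sphere in its domain is at most $Q$.

*Movement.* Let $\bar y_t=\operatorname{avg}_{\mathbb B_\rho}\tilde Y_t$. Since $\mathbb B_\rho-p_{t+1}\subset\mathbb B_{\rho+\Lambda}$, we have $\bar y_t\in\mathcal C_t$. The function $\varphi_t$ is Lipschitz on $\mathbb B_\rho$, with gradient $-\tilde Y_t$ almost everywhere. As in [14], the divergence theorem gives
$$\bar y_t=-\frac d\rho\operatorname*{avg}_{\|e\|=1}\varphi_t(\rho e)\,e.$$
The increments in (11) are nonnegative, so
$$\operatorname{len}(\bar y)\le\frac d\rho\operatorname*{avg}_{\|e\|=1}\varphi_T(\rho e)\le\frac d\rho Q.$$

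The same calculation applies to (3), with the $0/{+\infty}$ indicators of the $\mathcal C_t$ in place of $\ell_t$, with $p_t=0$ and $K=\rho=1$, and with comparison path $\bar y$. In that case compactness of the $\mathcal C_t$ ensures that the minima are attained and the value functions are Lipschitz. The calculation yields Sellke's bound $\operatorname{len}(s)\le d\operatorname{len}(\bar y)$. Therefore
$$\operatorname{len}(s)\le\frac{d^2}{\rho}Q=\frac{\varepsilon_iQ}{5\Lambda}.$$

*Cost.* Since $s_t\in\mathcal C_t$ and $\ell_t$ is convex and nonnegative, Jensen's inequality gives
$$\ell_t(s_t)\le\frac1{\operatorname{vol}\mathbb B_\rho}\int_{\mathbb B_{\rho+\Lambda}}\ell_t(Y_t(\xi))\,d\xi\le\frac1{\operatorname{vol}\mathbb B_\rho}\int_{\mathbb B_{\rho+2\Lambda}}\ell_t(\tilde Y_t(\xi))\,d\xi.$$
Summing and applying (11), we obtain
$$\sum_t\ell_t(s_t)\le\Big(1+\frac{2\Lambda}\rho\Big)^dQ\le\exp(2\varepsilon_i/5)\,Q\le\Big(1+\frac{4\varepsilon_i}5\Big)Q.$$
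Finally, (10) gives $\sum_tf_t(s_t)-c\le\sum_t\ell_t(s_t)+\Lambda\operatorname{len}(s)\le(1+\varepsilon_i)Q$. ∎

We now show that a suitable rotation always exists.

**Lemma 10.** *For every expert $i=(\Psi,j)$ and every $v\in\mathcal Z^{T+1}$,*
$$X_T^i\le(1+C\varepsilon_i)\big(\Phi(v)-\Phi^*\big)+\frac{Cd^2}{\varepsilon_i}V_\Psi(v).$$

*Proof.* The first term of $\bar L_t$ is a convex $G$-Lipschitz extension of $L_t$. Hence $\bar L_t$ is convex and $C$-Lipschitz, equals $L_t$ on $\mathcal Z$, and satisfies
$$\bar L_t(y)\ge L_t(\Pi_{\mathcal Z}y)+\Lambda\chi\operatorname{dist}(y,\mathcal Z). \tag{12}$$

Write
$$\Phi^*=\min_{y\in\mathcal Z^{T+1}}\ \max_{\lambda_1,\dots,\lambda_T\in\mathbb B_\Lambda}\Big\{J(y)+\sum_{t=1}^T\lambda_t^\top(Fy_{t-1}-Ey_t)\Big\}.$$
Both sets are compact and convex, and the objective is continuous, convex in $y$ and affine in $\lambda$. By the minimax theorem, there are $\lambda_t\in\mathbb B_\Lambda$ such that, with $\lambda_0=\lambda_{T+1}=0$, the numbers
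$$c_t=\min_{y\in\mathcal Z}\{L_t(y)+\lambda_{t+1}^\top Fy-\lambda_t^\top Ey\}$$
sum to $\Phi^*$. Put $p_t=\Psi_t^\top E^\top\lambda_t$, so that $\|p_t\|\le\Lambda$. For $w\in\mathbb R^d$ and $y=\Psi_tw$,
$$f_t(w)+(p_{t+1}-p_t)^\top w\ \ge\ \bar L_t(y)+\lambda_{t+1}^\top Fy-\lambda_t^\top Ey\ \ge\ c_t.$$
The first inequality uses the defect penalty in $f_t$. The second uses (12) and the fact that the linear terms are together $\Lambda\chi$-Lipschitz. Lemma 9 therefore applies with $c=\Phi^*$.

For arbitrary sequences $y$ in $\mathbb R^{n+m}$, define $\bar\Phi(y)=\sum_t\bar L_t(y_t)+\Lambda\Delta(y)$. This agrees with $\Phi$ on $\mathcal Z^{T+1}$. Writing $(\Psi w)_t=\Psi_tw_t$ and projecting entrywise, we have
$$\Phi(\Pi_{\mathcal Z}y)\le\bar\Phi(y),\qquad |\bar\Phi(y)-\bar\Phi(y')|\le C\sum_t\|y_t-y'_t\|, \tag{13}$$
$$\Big|\sum_tf_t(w_t)-\bar\Phi(\Psi w)\Big|\le C\operatorname{len}(w). \tag{14}$$
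The first part of (13) follows from (12), and the second from Lipschitz continuity. In (14), the defect terms for $t<T$ differ by at most $\Lambda\|w_{t+1}-w_t\|$. The extra term at $T$ is at most $\Lambda\chi\|w_T\|\le\Lambda\chi\operatorname{len}(w)$.

Since $\sum_t\|s_t-s_{t-N}\|\le N\operatorname{len}(s)$, the bounds (13), (14) and Lemma 9 give, for any sequence $w$,
$$X_T^i\le\sum_tf_t(s_t)-\Phi^*+C\operatorname{len}(s)\le(1+C\varepsilon_i)Q.$$
The same bounds give
$$Q\le\Phi(v)-\Phi^*+C\sum_t\|v_t-\Psi_tw_t\|+(K+C)\operatorname{len}(w).$$
Use $K\le9\Lambda d^2/\varepsilon_i$ and take the infimum over $w$. ∎

The last lemma compares the average with each expert.

**Lemma 11.** *The update (4) is well defined, and for every expert $i$,*
$$\Phi(\bar v)-\Phi^*\le(1+\varepsilon_i)(X_T^i+b)+\frac{8\Gamma}{\varepsilon_i}\ln\frac1{\pi_{-1}^i}+24\Gamma.$$

*Proof.* Every defect of a sequence in $\mathcal Z$ has norm at most $\chi D$. Hence the increments of both $\Phi_t(v^i)$ and $\Phi_t^*$ at time $t$ lie in $[\min L_t,\min L_t+b]$. It follows that $|X_t^i-X_{t-1}^i|\le b$ and $0\le g_t^i\le b$.

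For $0\le\tau<t$, follow a minimizer of $\Phi_\tau$ through time $\tau$ and then follow $v^i$. This shows that
$$\Phi_t^*\le\Phi_\tau^*+\Phi_t(v^i)-\Phi_\tau(v^i)+b,$$
that is, $X_\tau^i\le X_t^i+b$. Since also $X^i_t\ge0$, the quantity $O_t^i:=M_t^i-X_t^i$ lies in $[0,b]$.

The sum of the weights in (4) is continuous and strictly increasing in $\nu_t$. It is at most one at $\nu_t=0$ and at least one at $\nu_t=2b$. Thus a unique $\nu_t\in[0,2b]$ exists. Moreover, $\pi^i_t\le3\pi^i_{t-1}$ and $\sum_i\pi_{-1}^i/\gamma_i=24\Gamma$, so all sums below converge absolutely.

Let $S=\sum_{t=0}^T\|\pi_t-\pi_{t-1}\|_1$, and let $\langle\cdot,\cdot\rangle$ denote the pairing over experts. The defect of $\bar v$ at $t$ is
$$\sum_i\pi^i_{t-N}(Ev_t^i-Fv_{t-1}^i)+\sum_i(\pi^i_{t-N}-\pi^i_{t-N-1})Fv^i_{t-1}.$$
Therefore
$$\begin{aligned}\Phi(\bar v)-\Phi^*&\le\sum_t\langle\pi_{t-N},X_t-X_{t-1}\rangle+bS\\&\le\sum_t\langle\pi_t,X_t-X_{t-1}\rangle+(N+1)bS\\&\le\sum_t\langle\pi_t,g_t\rangle+\Gamma S.\end{aligned} \tag{15}$$
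The first line uses convexity. The second uses $\sum_t\|\pi_t-\pi_{t-N}\|_1\le NS$. The third uses $X=M-O$ and
$$-\sum_t\langle\pi_t,O_t-O_{t-1}\rangle=-\langle\pi_T,O_T\rangle+\sum_t\langle\pi_t-\pi_{t-1},O_{t-1}\rangle\le bS.$$

Put $\tilde g_t^i=(1+\varepsilon_i)g_t^i$. As $\nu_t\ge0$ and $\gamma_i\tilde g_t^i\le1$,
$$\pi_{t-1}^i-\pi_t^i\le\pi_t^i\big(\exp(\gamma_i\tilde g_t^i)-1\big)\le4\gamma_i\pi_t^ig_t^i.$$
Both weight vectors sum to one, so $\Gamma\|\pi_t-\pi_{t-1}\|_1\le\sum_i\varepsilon_i\pi_t^ig_t^i$. The last line of (15) is thus at most $\sum_t\langle\pi_t,\tilde g_t\rangle$.

Finally, the inequality $1-\exp(-x)\le x$ gives, for every expert $i$,
$$\sum_{i'}\frac{\pi_t^{i'}-\pi_{t-1}^{i'}}{\gamma_{i'}}\le\nu_t-\langle\pi_t,\tilde g_t\rangle=\tilde g_t^i+\frac1{\gamma_i}\ln\frac{\pi_t^i}{\pi_{t-1}^i}-\langle\pi_t,\tilde g_t\rangle.$$
Summing over $t$ yields
$$\sum_t\langle\pi_t,\tilde g_t\rangle\le(1+\varepsilon_i)M_T^i+\frac1{\gamma_i}\ln\frac1{\pi^i_{-1}}+24\Gamma.$$
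Since $M_T^i\le X_T^i+b$, the lemma follows. ∎

**Proof of Theorem 4.** Constraint satisfaction is part of Lemma 8. Combine Lemmas 8, 10 and 11, using $\varepsilon_i\le\frac12$ and $\pi_{-1}^i=3\varepsilon_i^2q(\Psi)$. For a constant $C_1\ge1$ and every expert $i=(\Psi,j)$, we obtain
$$J(z)-\Phi^*\le(1+C_1\varepsilon_i)\big(\Phi(v)-\Phi^*\big)+W_i,\qquad W_i=\frac{C_1}{\varepsilon_i}\Big(d^2V_\Psi(v)+\ln\frac1{\varepsilon_iq(\Psi)}\Big).$$
By Lemma 8, $0\le J(z)-\Phi^*\le\mathcal R+\mu GD$. Dividing by $1+C_1\varepsilon_i$ and using $(1+x)^{-1}\ge1-x$ gives
$$J(z)-\Phi(v)\le C_1\varepsilon_i(\mathcal R+\mu GD)+W_i.$$
Choose $j$ with $\varepsilon/(4C_1)<2^{-j}\le\varepsilon/(2C_1)$. Since $\mathcal R\ge0$, this proves (6). Taking $v=z^*$ and $\varepsilon=\frac12$ proves (7). ∎

**Proof of Corollary 5.**

(a) Use the dictionary of period $h$. Start with all blocks zero, and at time $t$ overwrite block $t\bmod h$ with $z_t^*$. Then $\Psi_tw_t=z_t^*$ and $\operatorname{len}(w)\le hD+\sum_{t\ge h}\|z_t^*-z_{t-h}^*\|$. Apply (7).

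(b) Reduce the frequencies modulo $2\pi$. Let $j$ be the least integer with $2^j\ge\pi(T+1)^2$, and round $\omega$ down to a point $\omega'$ of the grid at level $j$. Then $\|\Psi_t^\omega-\Psi_t^{\omega'}\|\le2\pi t\,2^{-j}$. With $w_t=\sqrt{k+1}\,a_t$, we have $z^*_t=\Psi^\omega_tw_t$, and hence
$$\sum_t\|z_t^*-\Psi_t^{\omega'}w_t\|\le\max_t\|w_t\|\le\operatorname{len}(w).$$
Thus $V_{\Psi^{\omega'}}(z^*)\le2\sqrt{k+1}\operatorname{len}(a)$. The width is $(2k+1)(n+m)$, and $\ln(2/q(\Psi^{\omega'}))\le Ck\ln(T+2)$. Apply (7).

(c) For $v_t=(\theta_t,\eta_t)$, we have $J(v)\le J^*$ and $\Delta(v)=P(\theta)$. Apply (6) with $\Psi_t=I$ and $\varepsilon=\frac12$.

(d) Apply (6) with $\Psi_t=I$ and
$$\varepsilon=\min\Big\{1,\sqrt{\big(1+P(v)+\ln(T+2)\big)/(T+1)}\Big\},$$
and use $\mathcal R\le GD(T+1)$ and $P(v)\le DT$. ∎

**Proof of Theorem 6.** The functions $\hat L_t$ satisfy Assumption 3. Algorithm 1 is deterministic, so Theorem 4 applies to their realized sequence. Let $\hat J$ and $\hat{\mathcal R}$ be the corresponding total cost and regret, and note that $\hat J(z)=0$. By strong convexity,
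$$J(z)-J(v)\le\hat J(z)-\hat J(v)\qquad\text{for all }v\in\mathcal Z^{T+1}.$$
Put $\kappa=l/\alpha\ge1$. If $y$ is admissible, then so is $z+(y-z)/\kappa$. Smoothness gives
$$J^*\le J\big(z+(y-z)/\kappa\big)\le J(z)+\hat J(y)/\kappa.$$
Minimizing over admissible $y$ yields $\hat{\mathcal R}\le\kappa\mathcal R$. Applying (6) to the $\hat L_t$, with $\varepsilon/\kappa$ in place of $\varepsilon$, now gives (6) for the true costs. The other bounds follow from (6) as before. ∎

**Proof of Proposition 7.**

(a) In the first example of Section V, let $a_0,\dots,a_{j-1}$ be independent and uniform on $\{\pm\frac12\}$, and let $a_t=0$ for $t\ge j$. For $t<j$, the variable $a_t$ is independent of $(u_t,a_{t+1})$, so the $t$-th term of (8) has expectation at least $1/16$. Every realization satisfies
$$P(z^*)\le4\sum_t|u_t^*|\le4\sum_t|a_t|=2j.$$
Some realization therefore has both stated properties.

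(b) Let $\sigma_j$ be independent uniform signs. At the times $t=4^j\le T$, $j\ge0$, set $L_t=\max\{0,\frac12-\sigma_ju\}$. At all other times set $L_t=0$. The controller pays at least $\frac12$ in expectation at each of these more than $\log_4T$ times.

We use the classical nested-interval argument for lacunary frequencies. The set $\{\omega:\sigma_j\cos(4^j\omega)\ge\frac12\}$ consists of closed intervals of length $2\pi/(3\cdot4^j)$, repeated with period $2\pi/4^j$. The length of an interval at level $j$ equals the period plus the length at level $j+1$. Each interval therefore contains a whole interval of the next level, and some $\omega$ belongs to all these sets. The input $\cos\omega t$ then has zero cost and is optimal. Averaging over the signs proves the claim.

(c) We adapt the usual block construction [9]. Divide $T+1=jh$ steps into $j$ blocks of length $h$, and let $L_t=\sigma_tu$ with independent uniform signs. Then $\mathbb EJ(z)=0$ and $\mathbb E\mathcal R=jh$. Let $v$ use the best constant input on each block, so that $P(v)\le4j$. A sum of $h$ signs has second moment $h$ and fourth moment at most $3h^2$. By Hölder's inequality, its expected absolute value is at least $\sqrt{h/3}$. Thus $\mathbb EJ(v)\le-j\sqrt{h/3}$.

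Taking expectations in the assumed bound, dividing by $j$ and letting $j\to\infty$ gives $4c_1\ge\sqrt{h/3}-\varepsilon h$. For $h=\lceil1/(16\varepsilon^2)\rceil\le1/(8\varepsilon^2)$, the right-hand side is at least $(3^{-1/2}-8^{-1/2})/(4\varepsilon)\ge1/(20\varepsilon)$. ∎

## REFERENCES

[1] M. Nonhoff and M. A. Müller, "An online convex optimization algorithm for controlling linear systems with state and input constraints," *American Control Conference*, 2021. arXiv:2005.11308.

[2] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[3] Y. Li, X. Chen, and N. Li, "Online optimal control with linear dynamics and predictions: Algorithms and regret analysis," *NeurIPS*, 2019.

[4] M. Nonhoff and M. A. Müller, "Online gradient descent for linear dynamical systems," *IFAC World Congress*, 2020.

[5] M. Nonhoff, E. Dall'Anese, and M. A. Müller, "Online convex optimization for robust control of constrained dynamical systems," arXiv:2401.04487, 2024.

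[6] M. Nonhoff, M. T. Al Torshan, and M. A. Müller, "Robust control of constrained linear systems using online convex optimization and a reference governor," arXiv:2601.23160, 2026.

[7] Y. Li, S. Das, and N. Li, "Online optimal control with affine constraints," *AAAI*, 2021.

[8] H. Zhou and V. Tzoumas, "Safe non-stochastic control of linear dynamical systems," arXiv:2308.12395, 2023.

[9] L. Zhang, S. Lu, and Z.-H. Zhou, "Adaptive online learning in dynamic environments," *NeurIPS*, 2018.

[10] P. Zhao, Y.-X. Wang, and Z.-H. Zhou, "Non-stationary online learning with memory and non-stochastic control," *AISTATS*, 2022.

[11] H. Li and L. Zhang, "Smoothed online learning with strongly convex losses," arXiv:2612.24094, 2026.

[12] A. Tsiamis, A. Karapetyan, Y. Li, E. C. Balta, and J. Lygeros, "Predictive linear online tracking for unknown targets," arXiv:2402.10036, 2024.

[13] M. Diehl, R. Amrit, and J. B. Rawlings, "A Lyapunov function for economic optimizing model predictive control," *IEEE Transactions on Automatic Control*, 2011.

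[14] M. Sellke, "Chasing convex bodies optimally," *SODA*, 2020. arXiv:1905.11968.

[15] C. J. Argue, A. Gupta, G. Guruganesh, and Z. Tang, "Chasing convex bodies with linear competitive ratio," *SODA*, 2020.

[16] J. Yu, V. Gupta, and A. Wierman, "Online stabilization of unknown linear time-varying systems," arXiv:2304.02878, 2023.

[17] G. Koshevoy and K. Mosler, "Zonoid trimming for multivariate distributions," *Annals of Statistics*, 1997.

[18] A. Blum and C. Burch, "On-line learning and the metrical task system problem," *Machine Learning*, 2000.

[19] L. Chen, H. Luo, and C.-Y. Wei, "Impossible tuning made possible: A new expert algorithm and its applications," *COLT*, 2021.

[20] E. Hazan, A. Agarwal, and S. Kale, "Logarithmic regret algorithms for online convex optimization," *Machine Learning*, 2007.
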